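# Asymptotic Behavior of Bayesian Free Energy in Multinomial Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic block model is the multinomial mixture for network data. It is singular and its observations are dependent, so neither BIC nor singular learning theory gives its marginal likelihood. We determine its free energy up to a bounded remainder, for any number of true and redundant components and any Dirichlet hyperparameter. The result covers edge densities from dense graphs down to bounded average degree, where the hidden labels cannot be recovered exactly. Under a fixed prior, each redundant component has its own phase transition. We also prove that the posterior distribution of the number of components is consistent, with no added penalty and no upper bound on that number.

***Keywords***: free energy, generalization error, stochastic block models, learning coefficients, phase transitions

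## 1 Introduction

A mixture model explains each observation by a hidden label. In the stochastic block model [1, 2] the labels belong to the vertices of a network. The relation between two vertices is drawn from a multinomial distribution selected by their two labels. This is the basic model of community detection, and its number of components is commonly chosen by the marginal likelihood or by an approximation such as ICL [3]. A model with redundant components is not identifiable, so the Laplace approximation does not apply to it.

For independent observations, singular learning theory [4] shows that the normalized free energy has the form

$$\mathbb E[\bar F_n]=\lambda\log n-(m-1)\log\log n+O(1),\tag{1.1}$$

where $\lambda$ is a real log canonical threshold and $m$ is its multiplicity. These constants underlie the singular BIC [5]. They have been found for reduced rank regression [6], Poisson mixtures [7] and two-component multinomial mixtures [8], among other models. The theory does not cover block models, because each label is shared by $n-1$ observations and the likelihood does not factorize.

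In this paper, we prove (1.1) for block models with a general number of components and find $\lambda$ and $m$. For example, suppose that a dense graph with $r$ true communities is fitted with $H\ge r$ components, a Dirichlet hyperparameter $\alpha$, and uniform priors on the edge probabilities. Then

$$\lambda=\frac{r-1}{2}+\frac{r(r+1)}2+\sum_{j=1}^{H-r}\min\Big(\alpha,\ \frac{3r+2j}{4}\Big),\qquad m=1.$$

Sections 2 and 3 define Bayes estimation and the model, and Section 4 reviews earlier work. The main theorem is stated in Section 5 and proved in Section 6. Section 7 describes the phase transitions, and Section 8 concludes.

## 2 Bayes estimation

Let $Y$ be the data observed on $n$ vertices. We write $q(Y)$ for its **true distribution**, $p(Y|w)$ for the **probability model**, and $\varphi(w)$ for the **prior**. The **marginal likelihood** and the **free energy** are

$$Z_n=\int p(Y|w)\varphi(w)\,dw,\qquad F_n=-\log Z_n.$$

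Their normalized versions are $\bar Z_n=Z_n/q(Y)$ and $\bar F_n=-\log\bar Z_n$. When (1.1) holds, we call $\lambda$ the **learning coefficient** and $m$ the **multiplicity**.

Suppose that the true parameter and the prior do not depend on $n$. The **generalization error** $G_n$ is the Kullback–Leibler divergence from the true conditional law of the relations of vertex $n+1$, given $Y$, to their Bayesian predictive law. By the chain rule,

$$\sum_{k=1}^{n-1}\mathbb E[G_k]=\mathbb E[\bar F_n].\tag{2.1}$$

## 3 Multinomial Block Models

### 3.1 Multinomial Distribution

Let $L\ge2$ and $d=L-1$, and put

$$\mathcal B=\{b\in\mathbb R_{\ge0}^d:\ b_1+\dots+b_d\le1\}.$$

For $b\in\mathcal B$, the one-trial **multinomial distribution** $\mathrm{Mul}_L(\cdot|b)$ gives probability $b_l$ to the unit vector $\mathbf e_l\in\mathbb R^d$ and the remaining probability to $0$. The value $\mathbf e_l$ stands for an edge of type $l$, and $0$ for no edge. Ordinary graphs have $L=2$.

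### 3.2 Multinomial Block Models

Write $[H]=\{1,\dots,H\}$. A parameter $w=(\pi,B)$ consists of a probability vector $\pi$ on $[H]$ and a symmetric $H\times H$ array with entries $B_{ij}\in\mathcal B$. The **block model** with $H$ components is

$$p(Y|w)=\sum_{z\in[H]^n}\ \prod_{u=1}^n\pi_{z_u}\prod_{u<v}\mathrm{Mul}_L(Y_{uv}|B_{z_uz_v}).$$

We set $Y_{vu}=Y_{uv}$ and $Y_{uu}=0$, and write $P_{z,B}$ for the law of $Y$ given the labeling $z$. **Block** $i$ is the set $\{u:z_u=i\}$ and has size $n_i$. It is **occupied** if $n_i\ge1$.

## 4 Previous Studies

Our starting point is the following result for independent observations.

**Theorem 4.1** (T. Watanabe and S. Watanabe [8]). *Fit a mixture of two multinomial distributions, with $L$ categories and at least two trials, to one multinomial distribution with positive probabilities. Give the mixing ratio a Dirichlet prior with hyperparameter $\alpha$, and give the components a positive bounded prior. Then*

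$$\lambda=\frac{L-1}2+\min\Big(\frac\alpha2,\frac{L-1}4\Big),$$

*with $m=2$ if $\alpha=(L-1)/2$ and $m=1$ otherwise.*

For strongly identifiable mixtures of independent observations, Rousseau and Mengersen [9] showed that the Dirichlet hyperparameter decides whether redundant components lose their weight or merge with true ones.

For block models with the correct number of components, Bickel, Choi, Chang and Zhang [10] proved local asymptotic normality when the average degree grows faster than $\log n$. For growing degrees, the number of components can be estimated consistently by penalizing the maximum likelihood [11] or the marginal likelihood [12]. Geng, Bhattacharya and Pati [13] and Jiang and Tokdar [14] placed a prior on this number and proved consistency results under structural restrictions on the model. To our knowledge, the exact order of the marginal likelihood with redundant components was unknown at every edge density.

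Our proof uses several known ideas. Bounding a marginal likelihood through tests goes back to Schwartz [15]. Scan and degree-variance tests for graphs are studied in [16]. Cammarata and Ke [17] found the two detection scales around an Erdős–Rényi graph that reappear in Section 6.5. The second moment method for block models is used in [18], and the use of conditionally independent views of a hidden label is classical [19].

## 5 Main Theorem

The true distribution is a block model with $r$ components and parameter $(\pi^*,B^*)$. We make two assumptions.

**(A)** $B^*=\rho S$, where $0<\rho=\rho_n\le1$ and $(\pi^*,S)$ does not depend on $n$. All $\pi_a^*$ are positive, all $S_{ab}$ lie in the interior of $\mathcal B$, and the rows of $S$ are distinct.

**(B)** The degree scale $\tau=n\rho$ satisfies $\tau\ge\tau_0$. If the $r$ vectors $\sum_b\pi_b^*S_{ab}$ are distinct, $\tau_0$ is any positive number. Otherwise $\tau_0$ is a sufficiently large constant depending only on $(\pi^*,S)$.

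The prior of $\pi$ is $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ with $\alpha>0$. The entries $B_{ij}$, $i\le j$, are independent of each other and of $\pi$. Let $\psi$ be a density on $\mathcal B$ that is bounded above and bounded away from zero.

**Theorem 5.1 (Main Theorem).** *Assume (A) and (B), and let $H\ge r$. Then*

$$\mathbb E\,|\bar F_n-\Phi_n|=O(1),$$

*where $\Phi_n$ is given as follows.*

**Case 1 (fixed prior).** *If each $B_{ij}$ has density $\psi$, then*

$$\Phi_n=\frac{r-1}2\log n+\frac{dr(r+1)}4\log\frac{n^2}{\rho}+\sum_{j=1}^{H-r}\min\Big(\alpha\log n,\ \frac{d(3r+2j)}4\log n+\frac{d(r+j)}2\log\frac1\rho\Big).$$

*In particular, if $\rho\asymp n^{-\gamma}$ with $0\le\gamma\le1$, then $m=1$ and*

$$\lambda=\frac{r-1}2+\frac{dr(r+1)(2+\gamma)}4+\sum_{j=1}^{H-r}\min(\alpha,\alpha_j),\qquad \alpha_j=\frac d4\big(3r+2j+2\gamma(r+j)\big).\tag{5.1}$$

**Case 2 (scaled prior, bounded degree).** *If $\tau$ is constant and each $B_{ij}/\rho$ has density $\psi$, then $\Phi_n=\lambda\log n-(m-1)\log\log n$, where*

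$$\lambda=\frac{r-1}2+\frac{dr(r+1)}4+(H-r)\min\Big(\frac\alpha2,\frac{dr}4\Big),\qquad m=\begin{cases}H-r+1&(\alpha=dr/2),\\1&(\text{otherwise}).\end{cases}\tag{5.2}$$

For $r=1$ and $H=2$, the constants (5.2) are those of Theorem 4.1. In Case 1 with constant $\rho$, (2.1) shows that the cumulative generalization error is $\lambda\log n+O(1)$.

Assumption (B) cannot simply be dropped. Below the Kesten–Stigum threshold, the symmetric two-block graph is mutually contiguous with an Erdős–Rényi graph [18]. Its free energy then follows, in probability, the formula for $r=1$.

Write $Z_{n,H}$ for the marginal likelihood of the model with $H$ components.

**Corollary 5.2.** *Assume (A) and (B), and let $\alpha>0$ be arbitrary.*

1. *In both cases, $Z_{n,H}/Z_{n,r}\to0$ in probability for every $H\ne r$.*
2. *In Case 1, give $H$ a prior $\Pi$ on the positive integers with $\Pi(r)>0$ and all moments finite. Then the posterior probability of $H=r$ tends to one in probability.*

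## 6 Proof of the Main Theorem

To bound $\bar Z_n$ from above, we construct tests that the true distribution passes and estimate the prior predictive probability of passing them. To bound it from below, we exhibit a set of parameters whose distributions are close to the truth.

### 6.1 Notation and basic inequalities

Throughout, $n$ is large. Positive constants $c,C$ may change from line to line and do not depend on $n,\rho,z,B$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm, $p\ge2$. Only constants written $C_p$ depend on $p$.

We use three standard inequalities. If the $X_v$ are conditionally independent and centered given some $\sigma$-field, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_vX_v\Big\|_p\le C_p\Big(\sum_v\|X_v\|_p^2\Big)^{1/2}.\tag{6.1}$$

If the $Y_u$ are independent Bernoulli variables, independent of the weights $(g_u)$, Rosenthal's inequality gives

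$$\Big\|\sum_ug_u(Y_u-\mathbb EY_u)\Big\|_p\le C_p\Big(1+\sum_u\mathbb EY_u\Big)^{1/2}\max_u\|g_u\|_p.\tag{6.2}$$

If $X$ is a sum of independent variables in $[0,2]$, Bernstein's inequality gives

$$\Pr\big(|\sqrt X-\sqrt{\mathbb EX}|>C\sqrt x\big)\le2e^{-x}.\tag{6.3}$$

Under the prior, the block sizes have the Dirichlet-multinomial law, so

$$\Pr(n_1,\dots,n_H)\asymp n^{1-H\alpha}\prod_i(n_i+1)^{\alpha-1}.\tag{6.4}$$

For a labeling with values in $k$ specified components, its prior probability equals its prior probability in the $k$-component model times

$$\epsilon_n(H,k)=\prod_{l=0}^{n-1}\frac{l+k\alpha}{l+H\alpha}\asymp n^{-(H-k)\alpha}.\tag{6.5}$$

Let $\bar Z_n(\mathcal Z)$ be the contribution to $\bar Z_n$ of a set $\mathcal Z$ of labelings. For every set $\mathcal A$ of data,

$$\mathbb E[\bar Z_n(\mathcal Z)1_{\mathcal A}]=\sum_{z\in\mathcal Z}\varphi(z)\int P_{z,B}(\mathcal A)\,\varphi(B)\,dB.\tag{6.6}$$

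Put $h=H-r$ and $v_n=e^{-\Phi_n}$, and define

$$\begin{aligned}
u_n&=n^{-(r-1)/2}(\sqrt\rho/n)^{dr(r+1)/2},& b_j&=(\sqrt\rho\,n^{-3/4})^{dr}(\rho/n)^{dj/2}&&\text{in Case 1},\\
u_n&=n^{-(r-1)/2}\,n^{-dr(r+1)/4},& b_j&=n^{-dr/4}&&\text{in Case 2}.
\end{aligned}$$

In Case 1 we have $v_n=u_n\prod_{j\le h}\max(n^{-\alpha},b_j)$.

Fix an integer $K$ with $v_n\ge n^{1-K}$. Sections 6.2–6.4 also apply when $H<r$, and then $K$ is arbitrary.

### 6.2 The restriction on the parameter set

In Case 1, let $\Lambda=\log(en/n_{\min})$, where $n_{\min}$ is the smallest size of an occupied block. In Case 2, let $\Lambda=1$. Square roots of vectors are taken coordinatewise. Call $(z,B)$ **admissible** if, for all occupied $i,j$,

$$n_j|B_{ij}|\le C\Lambda\tau,\tag{6.7}$$

$$\min_{a,b}\Big|\sqrt{B_{ij}}-\sqrt{B^*_{ab}}\Big|\le C\sqrt{\Lambda/\min(n_i,n_j)}.\tag{6.8}$$

**Lemma 6.1.** *For a suitable $C$, there is a set $\mathcal A^0$ of true probability at least $1-n^{-K}$ such that $P_{z,B}(\mathcal A^0)\le n^{-K}$ for every inadmissible $(z,B)$ in the support of the prior.*

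*Proof.* In Case 2 we have $|B_{ij}|\le\tau/n$, so every pair is admissible. Consider Case 1.

For an array $M$, put $M(T,T')=\sum_{u\in T,v\in T'}M_{uv}$, and let $B[z]$ be the array $(B_{z_uz_v})$. Say that $Y$ *fits* $M$ if

$$\Big|\sqrt{Y(T,T')}-\sqrt{M(T,T')}\Big|\le C\sqrt{k\log(en/k)}$$

whenever $k\in[n]$, $|T|\le k$, and either $|T'|\le k$ or $T'=[n]$.

For each $k$ there are at most $2(en/k)^{2k}$ such pairs of sets. Under $P_{z,B}$, the mean of $Y(T,T')$ differs from $B[z](T,T')$ by at most $k$. Since $k\log(en/k)\ge\log n$, (6.3) and a union bound show that $Y$ fits $B[z]$ with probability at least $1-n^{-K}$, if $C$ is large.

Let $\mathcal A^0$ be the set of $Y$ that fit $B^*[z']$ for some $z'\in[r]^n$. It remains to show that $(z,B)$ is admissible if some $Y$ fits both $B[z]$ and $B^*[z']$.

Taking $T$ to be block $i$ and $T'=[n]$ gives $\sum_jn_j|B_{ij}|\le C(\tau+\Lambda)$, which implies (6.7). Next take subsets $T,T'$ of blocks $i,j$, of sizes at least $n_i/r$ and $n_j/r$, on which $z'$ is constant. With $k=\max(n_i,n_j)$, this gives (6.8). ∎

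### 6.3 Properties of the test statistics

At bounded degree the true labels cannot be recovered exactly. We replace their indicator functions by unbiased estimates built from degree counts.

Put $I=H(r^3+rd)+1$ and $J=1+I+3rI$. A **split** distributes the vertices among the $J$ parts

$$V_0,\qquad V_\nu,\qquad U_{\nu kb}\qquad(\nu\in[I],\ k\in[3],\ b\in[r]).$$

A **random split** assigns each vertex to a uniformly chosen part, independently of everything else. Let $n_i^\nu$ be the number of vertices of block $i$ in $V_\nu$, and let $U$ be the union of the parts $U_{\nu kb}$. Let $\hat z:U\to[r]$ be the lexicographically first minimizer of

$$\max_{T,T'\subset U}\big|Y(T,T')-B^*[\hat z](T,T')\big|.\tag{6.9}$$

The following objects are defined separately for each $\nu\in[I]$, and we usually omit that index. For $v\notin U$, put

$$D^{kb}(v)=\tau^{-1}\Big(Y\big(\{v\},\,U_{\nu kb}\cap\hat z^{-1}(a)\big)\Big)_{a\in[r]}\in\mathbb R^{rd}.$$

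Let $\ell=(\ell_a^{\nu kb})$ be a family of real affine functions on $\mathbb R^{rd}$. Their coefficients are bounded by a constant $C_1$, chosen in Lemma 6.3. Define

$$y_a^k(v)=\prod_{b\ne a}\ell_a^{kb}\big(D^{kb}(v)\big)\quad(a<r),\qquad y_r^k=1-\sum_{a<r}y_a^k,$$

$$g_a=y_a^1y_a^2+y_a^1y_a^3+y_a^2y_a^3-2y_a^1y_a^2y_a^3.\tag{6.10}$$

For an $r\times r\times r$ tensor, let $\mathrm{off}$ denote the list of its entries whose three indices are not all equal. For $v\in V_0$, put

$$X_\nu(v)=\bigg(\sqrt\tau\,\mathrm{off}(y^1\otimes y^2\otimes y^3)(v),\ \ \frac1{\sqrt\tau}\Big(\sum_{u\in V_\nu}g_b(u)\Big[Y_{uv}-\sum_ag_a(v)B^*_{ab}\Big]\Big)_{b\in[r]}\bigg).$$

The data and the split **pass at level $t$** if there is an $\ell$ such that, for all $a,b,\nu$ and all $\nu'\ne\nu$,

$$\Big|\sum_{v\in V_0}g_a(v)-n\pi_a^*/J\Big|\le t\sqrt n,\tag{T1}$$

$$\Big|\sum_{v\in V_0,\,u\in V_\nu}g_a(v)g_b(u)(Y_{uv}-B^*_{ab})\Big|\le t\sqrt{n\tau},\tag{T2}$$

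$$\Big|\sum_{v\in V_0}\langle X_\nu(v),X_{\nu'}(v)\rangle\Big|\le t\sqrt n.\tag{T3}$$

Now fix $(z,B)$, the split, and the edges inside $U$. The vectors $D^{\nu kb}(v)$ use disjoint sets of edges and are therefore independent. Their laws depend on $v$ only through $z_v$. Write $\bar y^k(i)$ and $\bar g(i)$ for the means of $y^k(v)$ and $g(v)$ when $z_v=i$. By independence, these means also satisfy (6.10). Put

$$\beta^0_{ai}=\sum_{v\in V_0,\,z_v=i}g_a(v),\qquad\beta_{bj}=\sum_{u\in V_\nu,\,z_u=j}g_b(u).$$

Let $\mathcal G$ be generated by the edges between $U$ and $V_1\cup\dots\cup V_I$. Given $\mathcal G$, the vectors $X_\nu(v)$, $(\nu,v)\in[I]\times V_0$, are independent. When $z_v=i$, the conditional mean of $X_\nu(v)$ is $\bar X_\nu(i)=(\sqrt\tau f(i),\ \mu(i)/\sqrt\tau)$, where

$$f(i)=\mathrm{off}(\bar y^1\otimes\bar y^2\otimes\bar y^3)(i),\qquad\mu_b(i)=\sum_j\beta_{bj}\Big[B_{ij}-\sum_a\bar g_a(i)B^*_{ab}\Big].$$

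Put $\xi_\nu(v)=X_\nu(v)-\bar X_\nu(z_v)$. Let $\Xi$ be one plus the supremum, over $\ell$ and all indices with $i$ occupied and $\nu\ne\nu'$, of the norms of

$$\sqrt{\frac\tau{n_i}}\big(\beta^0_{ai}-n_i^0\bar g_a(i)\big),\qquad\sqrt{\frac\tau{n_i}}\big(\beta_{ai}-n_i^\nu\bar g_a(i)\big),\qquad\frac1{\sqrt{n_i}}\sum_{v\in V_0,\,z_v=i}\xi_\nu(v),$$

$$\frac1{\sqrt{n\tau}}\sum_{v\in V_0}g_a(v)\sum_{u\in V_\nu}g_b(u)(Y_{uv}-B_{z_uz_v}),\qquad\frac1{\sqrt n}\sum_{v\in V_0}\langle\xi_\nu(v),\xi_{\nu'}(v)\rangle.$$

With this definition, the sum in (T2) is within $\Xi\sqrt{n\tau}$ of

$$\sum_{i,j}\beta^0_{ai}\beta_{bj}(B_{ij}-B^*_{ab}).\tag{6.11}$$

Likewise, the sum in (T3) differs from $\sum_in_i^0\langle\bar X_\nu(i),\bar X_{\nu'}(i)\rangle$ by at most

$$\Xi\sqrt n+\Xi\sum_i\sqrt{n_i}\,\big(|\bar X_\nu(i)|+|\bar X_{\nu'}(i)|\big).\tag{6.12}$$

**Lemma 6.2.** *If (6.7) holds with some $\Lambda\ge1$, then $|\bar y^k(i)|\le C\Lambda^C$ and $\|\Xi\|_p\le C_p\Lambda^C$.*

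*Proof.* Fix $\ell$. By (6.7) and (6.2), each vector $D=D^{kb}(v)$ satisfies

$$|\mathbb ED|\le C\Lambda,\qquad\|D-\mathbb ED\|_p\le C_p\Lambda\tau^{-1/2}.$$

By Hölder's inequality, each of the polynomials $y^k$, $g$ and $y^1\otimes y^2\otimes y^3$ has norm at most $C_p\Lambda^C$. Each differs from its mean by at most $C_p\Lambda^C\tau^{-1/2}$ in $L^p$. Another use of (6.2) gives

$$\Big\|\sum_{u\in V_\nu}g_b(u)(Y_{uv}-B_{z_uz_v})\Big\|_p\le C_p\Lambda^C\sqrt\tau.$$

The remaining term of $\xi_\nu(v)$ is, up to sign,

$$\tau^{-1/2}\sum_{u\in V_\nu}g_b(u)\sum_a\big(g_a(v)-\bar g_a(z_v)\big)B^*_{ab}.$$

Its norm is at most $C_p\Lambda^Cn\rho/\tau=C_p\Lambda^C$. Hence $\|\xi_\nu(v)\|_p\le C_p\Lambda^C$.

Of the five expressions defining $\Xi$, the first two are sums of independent centered variables. The other three are such sums given $\mathcal G$. Inequality (6.1) bounds the norm of each by $C_p\Lambda^C$.

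Finally, each expression is a polynomial of bounded degree in the coefficients of $\ell$. Its supremum is therefore at most a constant times its maximum over a fixed finite grid. ∎

**Lemma 6.3.** *If $C_1$ is large enough, data from the true distribution and a random split fail to pass at level $t\ge1$ with probability at most $C/t+Cn^{-K}$.*

*Proof.* Let $z$ be the true labeling and put $Q_{ab}=n^{-1}\#\{u\in U:z_u=a,\ \hat z_u=b\}$. Given $U$, its subdivision is independent of $(z,\hat z)$. By Hoeffding's inequality, the following statements hold outside an event of probability $O(n^{-K})$:

- Row $a$ of $Q$ has sum $(3rI/J)\pi_a^*+o(1)\ge\pi_a^*/2$.
- When $z_v=a$, the mean of each $D^{kb}(v)$ is row $a$ of $SQ/(3rI)$, up to $o(1)$.

We claim that the rows of $SQ$ are separated by a positive constant. If the vectors $\sum_b\pi_b^*S_{ab}$ are distinct, this follows by summing each row.

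Otherwise, apply (6.3) to all $4^n$ pairs of sets. Outside an exponentially unlikely event, (6.9) is at most $Cn\sqrt\tau$ for the true labeling, and hence for $\hat z$. Here $\tau\ge1$ and $C$ depends only on $d$. Comparing the two arrays on the cells of $(z,\hat z)$ gives

$$Q_{ab}Q_{a'b'}|S_{aa'}-S_{bb'}|\le C\tau^{-1/2}\qquad\text{for all }a,b,a',b'.$$

Suppose that all the left sides vanish. If $Q_{ab}$ and $Q_{a_1b}$ are both positive, then rows $a$ and $a_1$ of $S$ agree, so $a=a_1$. Thus the rows of $Q$ are nonzero and have disjoint supports. It follows that $Q$ is invertible and that $SQ$ has distinct rows. By compactness, the claim holds once $\tau_0$ exceeds a constant depending only on $(\pi^*,S)$.

We can now choose $\ell_a^{kb}$, with bounded coefficients, equal to $1$ at the mean of $D^{kb}$ for label $a$ and to $0$ at its mean for label $b$. This fixes $C_1$. For this choice, $\bar y^k(a)=\bar g(a)=\mathbf e_a$ and $f=0$. Moreover, $\beta^0_{ai}$ and $\beta_{ai}$ are $O(\Xi\sqrt{n/\tau})$ when $i\ne a$.

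The term $(i,j)=(a,b)$ of (6.11) vanishes, so (6.11) is $O(\Xi^2\sqrt{n\tau})$. The term $j=b$ of $\mu_b(a)$ also vanishes, so $\bar X_\nu(a)=O(\Xi/\sqrt n)$. By (6.12), all the tests pass at level

$$C\Xi^2+\max_a|n_a^0-n\pi_a^*/J|/\sqrt n.$$

This variable has bounded mean, by Lemma 6.2 with $\Lambda=1$. Markov's inequality completes the proof. ∎

Call a split **good** for $z$ if, for all $i$ and all $0\le\nu\le I$,

$$n_i^0\ge n_i/(2J),\qquad|n_i^\nu-n_i/J|\le C_2\sqrt n.$$

By the Paley–Zygmund inequality, a random split satisfies the first condition with probability at least $(4J+4)^{-H}$. Chebyshev's inequality then lets us fix $C_2$ so that a random split is good with probability at least some $c_0>0$, for every $z$.

**Lemma 6.4.** *Let $(z,B)$ be admissible, let the split be good, and suppose that the tests pass at level $t\ge1$. Put $\Gamma=C(t\Xi\Lambda)^C$. Then there are $\nu\in[I]$ and a map $\kappa$ from the occupied blocks to $[r]$ such that, with $\Delta_{ij}=B_{ij}-B^*_{\kappa(i)\kappa(j)}$,*

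$$\Big|\sum_{\kappa(i)=a}n_i-n\pi_a^*\Big|\le\Gamma\sqrt n,\tag{6.13}$$

$$\Big|\sum_{\kappa(i)=a,\ \kappa(j)=b}n_i^0n_j^\nu\Delta_{ij}\Big|\le\Gamma\sqrt{n\tau},\tag{6.14}$$

$$n_i\Big|\sum_{\kappa(j)=b}n_j^\nu\Delta_{ij}\Big|^2\le\Gamma\tau\sqrt n\tag{6.15}$$

*for all $a,b$ and all occupied $i$.*

*Proof.* Fix an $\ell$ for which the tests pass. The constants in $\Gamma$ may grow from line to line.

*Step 1: one of the vectors $\bar X_\nu$ is small.* Use the inner product $\sum_in_i^0\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. The $I$ vectors $\bar X_\nu$ lie in a space of dimension less than $I$. Hence some pair $\nu\ne\nu'$ has an inner product of absolute value at least $\|\bar X_\nu\|\|\bar X_{\nu'}\|/I$. Otherwise their normalized Gram matrix would be strictly diagonally dominant, and so invertible.

Order the pair so that $\|\bar X_\nu\|\le\|\bar X_{\nu'}\|$. By (T3), (6.12) and $n_i\le2Jn_i^0$,

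$$\|\bar X_\nu\|\|\bar X_{\nu'}\|\le C(t+\Xi)\sqrt n+C\Xi\|\bar X_{\nu'}\|.$$

Therefore $\|\bar X_\nu\|^2\le\Gamma\sqrt n$. For this $\nu$,

$$n_i|f(i)|^2\le\Gamma\sqrt n/\tau,\qquad n_i|\mu(i)|^2\le\Gamma\tau\sqrt n.\tag{6.16}$$

*Step 2: the means $\bar g(i)$ are nearly indicators.* Fix $i$. The coordinates of each $\bar y^k$ sum to one, so we can choose $a=\kappa(i)$ with $\bar y_a^1\ge1/r$. For $b\ne a$, summing the tensor entries $(a,b,\cdot)$ gives $|\bar y_a^1\bar y_b^2|\le C|f|$. Thus $|\bar y^2-\mathbf e_a|\le C|f|$, and likewise for $\bar y^3$. The identity $\bar y_b^1=\bar y_b^1\bar y_a^2+\bar y_b^1(1-\bar y_a^2)$ then gives $|\bar y^1-\mathbf e_a|\le\Gamma|f|$.

The polynomial (6.10) equals $0$ at $(0,0,0)$ and $1$ at $(1,1,1)$, and its gradient vanishes at both points. Hence

$$|\bar g(i)-\mathbf e_{\kappa(i)}|\le\Gamma|f(i)|^2,\qquad\text{where also }|f(i)|\le\Gamma.$$

Put $\varepsilon_{bj}=\beta_{bj}-n_j^\nu1\{\kappa(j)=b\}$. Then $|\varepsilon_{bj}|\le\Gamma\big(n_j|f(j)|^2+\sqrt{n_j/\tau}\big)$. Together with (6.16), this gives

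$$|\varepsilon_{bj}|\le\Gamma\sqrt{n/\tau},\qquad\varepsilon_{bj}^2\le\Gamma n_j\sqrt n/\tau,\qquad|\beta_{bj}|\le\Gamma n_j.\tag{6.17}$$

The same bounds hold for $\beta^0$, with $n_j^0$ in place of $n_j^\nu$.

*Step 3: the three constraints.* Inequality (6.13) follows from (T1), (6.17) and the goodness of the split.

By (6.7), both $n_i(|B_{ij}|+\rho)$ and $n_j(|B_{ij}|+\rho)$ are at most $\Gamma\tau$. Replacing $\beta^0$ and $\beta$ in (6.11) by their indicator approximations therefore changes it by at most $\Gamma\tau\sqrt{n/\tau}$. This and (T2) prove (6.14).

Finally,

$$\Big|\mu_b(i)-\sum_{\kappa(j)=b}n_j^\nu\Delta_{ij}\Big|\le\Gamma\tau|f(i)|+\sum_j|\varepsilon_{bj}|\,(|B_{ij}|+\rho).$$

By (6.16) and the middle bound in (6.17), $n_i$ times the square of the right side is at most $\Gamma\tau\sqrt n$. With the bound for $\mu$ in (6.16), this proves (6.15). ∎

### 6.4 The upper bound on the marginal likelihood

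Put $c_1=\min_a\pi_a^*/(2H)$. A **profile** of $z$ is a list $x_1\ge\dots\ge x_h\ge0$ of the block sizes that remain after removing some $r$ blocks, each of size at least $c_1n$.

Define $w_j(0)=n^{-\alpha}$ and, for $1\le x\le n$,

$$w_j(x)=n^{-\alpha}x^{\alpha-1}\times\begin{cases}\big(\sqrt\rho\,n^{-1/4}x^{-1/2}\big)^{dr}\big(\sqrt{\rho/x}+1/x\big)^{dj}\log^C(en/x)&\text{in Case 1},\\[3pt]\min\big(1,\ n^{1/4}x^{-1/2}\big)^{dr}&\text{in Case 2}.\end{cases}$$

**Proposition 6.5.** *For $1\le t\le n^c$ there is a set $\mathcal A_t$, of true probability at least $1-C/t$, such that for every set $\mathcal Z$ of labelings,*

$$\mathbb E[\bar Z_n(\mathcal Z)1_{\mathcal A_t}]\le Ct^Cu_n\sum_x\prod_{j=1}^hw_j(x_j)+Cn^{-K}.$$

*The sum runs over the profiles of members of $\mathcal Z$. It is empty if $H<r$.*

*Proof.* Let $\mathcal A_t$ consist of the $Y\in\mathcal A^0$ for which a random split fails at level $t$ with probability at most $c_0/2$. Lemmas 6.1 and 6.3 and Markov's inequality give the bound on its probability. For every $z$,

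$$1_{\mathcal A_t}(Y)\le(2/c_0)\Pr(\text{the split is good for }z\text{ and the tests pass}\mid Y).$$

We insert this in (6.6). By Lemma 6.1, the inadmissible pairs contribute at most $n^{-K}$.

For an admissible pair and a good split, let $T$ be the least number in $\{1,2,4,\dots\}$ with $\Xi\le T\Lambda^C$. By Lemma 6.2, each value $T$ has probability at most $C_pT^{-p}$. For large $p$, the values $T>n^c$ contribute $O(n^{-K})$.

For the other values, passing forces (6.13)–(6.15) with $\Gamma=C(tT\Lambda)^C$, for one of boundedly many choices of $(\nu,\kappa)$. Given $T,\nu,\kappa$, these conditions involve only $z$, $B$ and the split. We estimate their prior probability. Choose $c$ so small that $\Gamma\le n^{1/4}$.

By (6.13), each set $\kappa^{-1}(a)$ contains a block of size at least $c_1n$. Choose one and call it the *leader* of $a$. For a leader $i$, both $n_i^0$ and $n_i^\nu$ are of order $n$. Call the other $h$ blocks *extra*, and let $x$ be the corresponding profile.

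Given $z$ and the split, expose the entries of $B$ between occupied blocks in the following order.

1. For two extra blocks, possibly equal, whose smaller size is $x_j$, (6.8) confines each coordinate to a set of length at most $\Gamma(\sqrt{\rho/x_j}+1/x_j)$. The $j$-th largest extra block accounts for $j$ such entries.
2. For an extra block of size $x_j$ and a leader, (6.15) then confines each coordinate to an interval of length at most $\Gamma\sqrt\rho\,n^{-1/4}x_j^{-1/2}$. Each extra block has $r$ such entries.
3. For two leaders, possibly equal, (6.14) then confines each coordinate to an interval of length at most $\Gamma\sqrt\rho/n$. There are $r(r+1)/2$ such entries.

If every coordinate of an entry is confined to a set of length $\delta$, the prior probability is at most $C\delta^d$ in Case 1 and at most $C\min(1,\delta/\rho)^d$ in Case 2.

It remains to sum over the block sizes. Given the sizes of the extra blocks, (6.13) leaves at most $(C\Gamma\sqrt n)^{r-1}$ choices for those of the leaders. By (6.4), these have total probability at most

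$$C\Gamma^{r-1}n^{-(r-1)/2}\prod_{j=1}^hn^{-\alpha}(x_j+1)^{\alpha-1}.$$

In Case 1 we have $\Lambda\le C\prod_{x_j\ge1}\log(en/x_j)$, so the logarithms in $w_j$ absorb all powers of $\Lambda$. Multiplying the bounds gives $C(tT)^Cu_n\prod_jw_j(x_j)$. Finally, sum over $T$ against $C_pT^{-p}$ with $p$ large. ∎

### 6.5 The lower bound on the marginal likelihood

**Proposition 6.6.** *Let $H\ge r$. There is $\eta_0>0$ such that $\Pr(\bar Z_n<c\,\eta^Cv_n)\le C\eta^2$ for all $0<\eta\le\eta_0$.*

*Proof.* Consider first the model with $r+s$ components, where $0\le s\le h$. Put $\kappa(i)=i$ for $i\le r$ and $\kappa(i)=1$ for $i>r$. Define $\Delta_{ij}$ as in Lemma 6.4, and put

$$\bar\pi_a=\sum_{\kappa(i)=a}\pi_i,\qquad\omega_i=\frac{\pi_i}{\bar\pi_{\kappa(i)}},\qquad R_{ib}=\sum_{\kappa(j)=b}\omega_j\Delta_{ij},\qquad\bar\Delta_{ab}=\sum_{\kappa(i)=a}\omega_iR_{ib}.$$

Let $\omega_*=1/(4H)$ in Case 1 and $\omega_*=n^{-1/2}$ in Case 2. Let $W_\eta$ be the set of parameters such that $|\bar\pi-\pi^*|\le\eta/\sqrt n$ and, for $i,j>r$ and $a,b\le r$,

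$$\omega_*\le\omega_i\le\frac1{2H},\qquad|\Delta_{ij}|\le\eta\sqrt{\frac\rho n},\qquad|R_{ib}|\le\frac{\eta\sqrt\rho}{n^{3/4}\sqrt{\omega_i}},\qquad|\bar\Delta_{ab}|\le\frac{\eta\sqrt\rho}n.\tag{6.18}$$

Since $\omega_i\ge1/2$ for $i\le r$, the last three families form a triangular coordinate system for $B$, with Jacobian of order one. Solving for the remaining entries, and using $\omega_i\ge n^{-1/2}$, shows that the bounds on $\Delta_{ij}$ and $R_{ib}$ hold for all $i,j$ up to a constant factor.

In particular $\Delta=O(\eta\rho)$, so $W_\eta$ lies in the support of the prior for small $\eta$. Therefore

$$\varphi(W_\eta)\ge c\,\eta^Cu_n\prod_{j=1}^s\Big(b_j\int_{\omega_*}^{1/(2H)}\omega^{\alpha-1-dr/2}\,d\omega\Big).\tag{6.19}$$

We next show that

$$\mathbb E\big[(p(Y|w)/q(Y))^2\big]\le1+C\eta^2\qquad(w\in W_\eta).\tag{6.20}$$

Put $\bar z=\kappa\circ z$. By Jensen's inequality, it suffices to prove the same bound for the likelihood ratio between the law of $(\bar z,Y)$ under $w$ and the true joint law of labels and data. Its second moment is

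$$\sum_{\bar z}\prod_u\frac{\bar\pi_{\bar z_u}^2}{\pi^*_{\bar z_u}}\ \mathbb E\Big[\prod_{u<v}\big(1+\mathcal K(\zeta_u,\zeta_v)\big)\,\Big|\,\bar z\Big].$$

Here $\zeta_u=(z_u,z_u')$ for two conditionally independent labelings $z,z'$, and

$$\mathcal K\big((i,i'),(j,j')\big)=\langle\Delta_{ij},\Delta_{i'j'}\rangle_{\kappa(i)\kappa(j)},\qquad\langle x,y\rangle_{ab}=\sum_l\frac{x_ly_l}{B^*_{ab,l}}+\frac{(\sum_lx_l)(\sum_ly_l)}{1-\sum_lB^*_{ab,l}}.$$

Each factor $1+\mathcal K$ is nonnegative, and $|\langle x,y\rangle_{ab}|\le C|x||y|/\rho$.

Let $N$ be the vector of counts of the types $\zeta_u$, and let $\bar N$ be its mean given $\bar z$. Thus $\bar N_{ii'}=\omega_i\omega_{i'}\#\{u:\bar z_u=\kappa(i)\}$. Averaging $\mathcal K$ over one argument replaces $\Delta$ by $R$, and averaging over both replaces it by $\bar\Delta$. So (6.18) gives

$$|\mathcal K|\le\frac{C\eta^2}n,\qquad|(\mathcal K\bar N)_{ii'}|\le\frac{C\eta^2}{\sqrt{n\omega_i\omega_{i'}}},\qquad|\bar N^{\mathsf T}\mathcal K\bar N|\le C\eta^2.$$

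Consequently,

$$\sum_{u<v}\mathcal K(\zeta_u,\zeta_v)\le C\eta^2\bigg(1+\max_{i,i'}\frac{|N_{ii'}-\bar N_{ii'}|}{\sqrt{n\omega_i\omega_{i'}}}+\frac{|N-\bar N|^2}n\bigg).$$

Since $n\omega_i\omega_{i'}\ge1$, the inequalities of Bernstein and Hoeffding show that the bracket has exponential tails, uniformly in $n$ and $\bar z$. For small $\eta$, the conditional expectation of the product is thus at most $1+C\eta^2$. Also $(\sum_a\bar\pi_a^2/\pi_a^*)^n\le e^{C\eta^2}$. This proves (6.20).

The prior average of $p(Y|w)/q(Y)$ over $W_\eta$ has mean one and, by convexity, variance at most $C\eta^2$. By Chebyshev's inequality and (6.5),

$$\bar Z_n\ge c\,n^{-(h-s)\alpha}\varphi(W_\eta)\quad\text{with probability at least }1-C\eta^2.\tag{6.21}$$

In Case 1 the $b_j$ decrease, and we take $s=\#\{j\le h:b_j\ge n^{-\alpha}\}$. In Case 2 we take $s=h$. Each factor in the product in (6.19) is then of order $n^{-\min(\alpha/2,\,dr/4)}$, multiplied by $\log n$ if $\alpha=dr/2$. In both cases, the right side of (6.21) is at least $c\,\eta^Cv_n$. ∎

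### 6.6 Proof of the main theorem

*Proof of Theorem 5.1.* We first sum the weights $w_j$.

In Case 1, write $x=n^\theta$ with $0\le\theta\le1$. Since $\tau_0/n\le\rho\le1$,

$$\sqrt{\rho/x}+1/x\le C(\rho/n)^{\theta/2},\qquad\sqrt\rho\,n^{-1/4}x^{-1/2}\le(\sqrt\rho\,n^{-3/4})^\theta(x/n)^{1/4}.$$

Absorbing the logarithm, we obtain

$$w_j(x)\le Cx^{-1}(x/n)^{1/5}\,b_j^{\theta}\,(n^{-\alpha})^{1-\theta}.\tag{6.22}$$

Hence $\sum_{x=0}^nw_j(x)\le C\max(n^{-\alpha},b_j)$.

In Case 2, $w_j(x)$ equals $n^{-\alpha}x^{\alpha-1}$ for $1\le x\le\sqrt n$ and $n^{-\alpha+dr/4}x^{\alpha-1-dr/2}$ for $x>\sqrt n$. Its sum is of order $n^{-\min(\alpha/2,\,dr/4)}$, multiplied by $\log n$ if $\alpha=dr/2$.

In both cases, Proposition 6.5 gives $\mathbb E[\bar Z_n1_{\mathcal A_t}]\le Ct^Cv_n$. Thus

$$\Pr(\bar Z_n>yv_n)\le C/t+Ct^C/y\qquad(1\le t\le n^c).$$

For $1\le y\le n^{2K}$, take $t$ to be a small power of $y$. For $y>n^{2K}$, use $\mathbb E\bar Z_n=1$ and $v_n\ge n^{-K}$. Together with Proposition 6.6, this gives

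$$\Pr\big(|\bar F_n-\Phi_n|>\log y\big)\le Cy^{-c}\qquad(y\ge1).$$

Integrating this tail bound proves the theorem. ∎

*Proof of Corollary 5.2.* By Theorem 5.1, $\bar Z_{n,r}$ has exact order $u_n$ in probability, and $\bar Z_{n,H}=o_p(u_n)$ for $H>r$. For $H<r$, Proposition 6.5 gives $\bar Z_{n,H}=O_p(n^{-K})$ for every $K$. This proves part 1.

For part 2, fix an integer $K$ with $u_n\ge n^{1-K}$. We show that $\sum_{H\ne r}\Pi(H)\bar Z_{n,H}=o_p(u_n)$ by dividing the sum into three pieces.

*Terms with $H>n^{1/8}$.* Their total expectation is $\Pi(H>n^{1/8})=O(n^{-K})$.

*Labelings with more than $4K$ occupied blocks, for $H\le n^{1/8}$.* Let $\mathcal A$ be the event that, at every vertex, the number of edges of type 1 is within $\sqrt n\log n$ of one of the $r$ numbers $\tau\sum_b\pi_b^*S_{ab,1}$. By Hoeffding's inequality, its true probability tends to one. By the same inequality, $P_{z,B}(\mathcal A)\le n^{-K}$ unless $\sum_jn_jB_{ij,1}$ is within $2\sqrt n\log n$ of one of these numbers for every occupied $i$.

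The largest block $j_0$ has size at least $n^{7/8}$. Condition on all entries except the $B_{ij_0}$ with $i\ne j_0$. The conditions for the occupied blocks $i\ne j_0$ are then independent, and each has prior probability at most $n^{-1/4}$. There are at least $4K$ of them. By (6.6), this piece is $O_p(n^{-K})$.

*Labelings with $k\le4K$ occupied blocks.* By (6.5), they contribute at most

$$\bar Z_{n,k}\sum_{H\ge k,\ H\ne r}\Pi(H)\binom Hk\epsilon_n(H,k).$$

The sum is bounded, because $\epsilon_n\le1$ and $\Pi$ has finite moments. For $k\ne r$, the contribution is $o_p(u_n)$ by part 1. For $k=r$, the sum tends to zero by dominated convergence. ∎

## 7 Phase transition due to prior distribution hyperparameters

The coefficient (5.1) has corners at the $H-r$ points $\alpha_1<\dots<\alpha_{H-r}$. The coefficient (5.2) has a single corner, at $dr/2$. The next theorem describes how the posterior distribution of the labels changes at these points. Each statement holds with posterior probability tending to one in probability.

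**Theorem 7.1.** *Assume (A) and (B), let $H>r$, and let $\eta_n\to0$ be any positive sequence.*

1. *In Case 1 with $\rho\asymp n^{-\gamma}$, every occupied block has at least $\eta_nn$ vertices. Put $s=\#\{j\le H-r:\alpha_j<\alpha\}$.*
   - *If $\alpha$ is not a corner, exactly $r+s$ blocks are occupied.*
   - *If $\alpha$ is a corner, either $r+s$ or $r+s+1$ blocks are occupied. The posterior probability of each alternative is bounded away from zero in probability.*
2. *In Case 2, if $\alpha<dr/2$, the $H-r$ smallest blocks have sizes between $\eta_n\sqrt n$ and $\sqrt n/\eta_n$. If $\alpha>dr/2$, all blocks have at least $\eta_nn$ vertices.*

*Proof.* Suppose that the sum in Proposition 6.5 for a set $\mathcal Z$ is $o(v_n/u_n)$. Letting $n\to\infty$ and then $t\to\infty$ gives $\bar Z_n(\mathcal Z)=o_p(v_n)$. By Proposition 6.6, the posterior probability of $\mathcal Z$ tends to zero. It therefore suffices to check that each excluded range of some $x_j$ has negligible weight.

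In Case 1, (6.22) gives

$$\sum_{1\le x\le\eta_nn}w_j(x)\le C\eta_n^{1/5}\max(n^{-\alpha},b_j),$$

which excludes small occupied blocks. If $\alpha>\alpha_j$, then $w_j(0)=o(b_j)$, so the $j$-th extra block is occupied. If $\alpha<\alpha_j$, then (6.22) gives

$$\sum_{x\ge1}w_j(x)\le C\max(b_j,n^{-\alpha-1/5})\log n=o(n^{-\alpha}),$$

so that block is empty.

At a corner, (6.21) gives a lower bound of order $v_n$ for both $s$ and $s+1$. On the sets $W_\eta$ used there, all mixing ratios are bounded below. Labelings that leave one of those components empty therefore contribute exponentially little in expectation. This proves part 1.

In Case 2, we use the two power laws for $w_j$ in Section 6.6. When $\alpha<dr/2$, the sum over $x\notin[\eta_n\sqrt n,\sqrt n/\eta_n]$ is $o(n^{-\alpha/2})$. When $\alpha>dr/2$, the sum over $x<\eta_nn$ is $o(n^{-dr/4})$. ∎

Under a fixed prior, increasing $\alpha$ thus creates spurious communities of linear size one at a time. For a dense Erdős–Rényi graph, they appear at $\alpha=5/4,\ 7/4,\ 9/4,\dots$. Since $\alpha_1\ge5/4$ always, the uniform prior on $\pi$ leaves every redundant block empty.

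Under the scaled prior at bounded degree, all $H$ blocks are occupied for every $\alpha$. Counting occupied blocks is then inconsistent, although comparing marginal likelihoods remains consistent by Corollary 5.2.

## 8 Conclusions

We determined the Bayesian free energy of multinomial block models, up to a bounded remainder, for a general number of components and for densities down to bounded average degree. The formula gives the learning coefficients, the multiplicities and the critical hyperparameters. It also yields the consistency of Bayesian selection of the number of components.

Three questions remain open. The first is the sharp form of assumption (B) when true components have equal expected degrees. The second is the scaled prior with growing degree. The third is the expansion of each $\mathbb E[G_n]$, of which we have determined only the partial sums.
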